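\documentclass[10pt,conference,onecolumn]{IEEEtran}
\usepackage{times,amsmath,amssymb,cite}

\newcommand{\Ex}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\xs}{x^*}
\newcommand{\xh}{\hat{x}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand\argmin{\operatornamewithlimits{argmin}}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}[theorem]{Definition}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}

\title{Uniform $\ell_p/\ell_1$ Performance Bounds for Expander-Based\\
Compressed Sensing under Poisson Noise}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper bounds the $\ell_p$ error, $1\le p\le 2$, of compressed sensing from Poisson counts with one fixed flux-preserving matrix. The existing guarantees for expander matrices under Poisson noise are $\ell_1$ bounds, and we show that their hypothesis allows no gain in any stronger norm. We therefore divide the flux among expanders of different degrees and decode by a linear program. For every $p<2$, with the same $O(k\log(n/k))$ measurements, the $\ell_p$ error obeys the known $\ell_1$ rate divided by $k^{1-1/p}$, in both the approximation term and the noise term. The number of measurements and the coefficient of the noise term are then of optimal order. For $p=2$, a second construction with $O(k\log n\log\log k)$ measurements gives the $\ell_2/\ell_1$ guarantee, with a noise term smaller than that of dense matrices by a factor of order $\sqrt{k}/\log\log k$. For $p>2$, polynomially more measurements are necessary.
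\end{abstract}

\section{Introduction}

\textit{Compressed sensing} (CS) \cite{donoho,CRT} recovers a nearly sparse vector $\xs\in\R^n$ from $m\ll n$ linear measurements. Its central guarantee is that a single matrix with $O(k\log(n/k))$ rows recovers \textit{every} signal with $\ell_p$ error $O(k^{1/p-1}\sigma_k(\xs))$ for $1\le p\le2$. Here $\sigma_k(\xs)$ is the $\ell_1$ error of the best $k$-term approximation. This \textit{$\ell_p/\ell_1$ guarantee} says more as $p$ grows, since it prevents the error from concentrating on a few coordinates.

In photon-limited imaging and in packet counting, the data are independent counts $y\sim\mathrm{Poisson}(\Phi\xs)$. The signal is nonnegative, with total intensity $L=\|\xs\|_1$. The matrix must be nonnegative and \textit{flux-preserving}, meaning that its column sums are at most one. Under these constraints the matrix also determines how much of the signal stands out from the noise.

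Jafarpour, Willett, Raginsky and Calderbank \cite{JWRC} took $\Phi$ to be the normalized adjacency matrix of a $(2k,1/16)$-expander, and bounded the $\ell_1$ error of a MAP decoder. The sharper journal form of their theorem \cite[Thm.~III.1]{RJHMWC} is
\begin{equation}\label{old}
\Ex\|\xh-\xs\|_1\le 4\sigma_k(\xs)+8\sqrt{L\min_{x}\big[\mathrm{KL}(P_{\Phi\xs}\|P_{\Phi x})+2\,\mathrm{pen}(x)\big]},
\end{equation}
where $x$ ranges over a countable set of candidates and the penalty satisfies the Kraft inequality. If the candidates include all supports of size $k$, the second term is in general at least of order $\sqrt{kL\log(n/k)}$.

Bounds in $\ell_2$ have been obtained with dense matrices \cite{RWHM,JRW,LR}. For shifted matrices with the restricted isometry property, Jiang, Raskutti and Willett \cite{JRW} showed that the $\ell_2$ error at high intensity is of order $\sqrt{kL\log n}$ in our units, for signals sparse in a basis containing the constant vector. Direct observation of $\xs$ would give $\sqrt L$. Hunt \textit{et al.}\ \cite{hunt} treat the canonical basis and Bernoulli matrices of density $\theta$, and their leading term is $\sqrt{(1+k\theta)L\log n}$. However, they require $m\gg k\theta^{-2}\log n$, so the factor $\sqrt k$ remains when $m$ is of order $k\log n$.

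This paper shows that one matrix can have both the strong approximation guarantee of dense matrices and the low noise of expanders. For each $p\in[1,2)$ we obtain, with $m=O(k\log(n/k))$ and for all $\xs\in\R^n_+$,
\begin{equation}\label{new}
\Ex\|\xh-\xs\|_p\le \frac{C_p}{k^{1-1/p}}\Big(\sigma_k(\xs)+\sqrt{kL\log(n/k)}\Big)
\end{equation}
(Theorem~\ref{main}). For $p=2$ we obtain, with $m=O(Jk\log n)$ and $J=O(\log\log 4k)$,
\begin{equation}\label{new2}
\Ex\|\xh-\xs\|_2\le C\Big(\frac{\sigma_k(\xs)}{\sqrt k}+J\sqrt{L\log n}\Big)
\end{equation}
(Theorem~\ref{main2}). The expectation is over the Poisson noise only, so the signal may depend on the matrix. Section~\ref{sec:lower} gives the corresponding lower bounds. The approach has three ingredients:
\begin{itemize}
\item a stack of sparse matrices, in which denser layers control the few largest entries of the error;
\item a division of the flux among the layers; and
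\item a norm on residuals that is strong enough for expander decoding but is much smaller on Poisson noise than the $\ell_1$ norm.
\end{itemize}

Several of these have precedents. Our collision count is that of Berinde \textit{et al.}\ \cite{BGIKS}. Sparse matrices at several scales were combined, without a flux constraint or Poisson noise, in \cite{GSTV,GLR}. Sparse matrices also give $\ell_p/\ell_1$ guarantees through an $\ell_p$ restricted isometry property, with roughly $k^p$ rows \cite{AGR} or with $k$ proportional to $n$ \cite{GMM}. Our decoder is in the spirit of the polyhedral estimates of Juditsky and Nemirovski \cite{JN,JN2}, and it uses nonnegativity in place of a penalty, as in \cite{PBJ}.

\section{Compressed Sensing using Stacks of Expander Graphs}
\label{sec:expander}

Throughout, $k\le n/4$ is a power of two and $\D=\{1,2,4,\dots,k\}$. Logarithms are natural, $C$ denotes absolute constants, and $C_p$ denotes constants depending only on $p$. We write $\|z\|_{(s)}$ for the sum of the $s$ largest magnitudes in $z$, or of all of them if there are fewer than $s$. We use summation by parts in the following form: if $f_1\ge\dots\ge f_N\ge0$, then
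\begin{equation}\label{abel}
\sum_{i\le t}c_i\le\theta t\ \text{ for all }t\le N\quad\Longrightarrow\quad\sum_{i\le N}c_if_i\le\theta\sum_{i\le N}f_i .
\end{equation}

\begin{definition}[Expander]
A bipartite graph with $n$ left nodes, each of degree $d$, is an $(s,\epsilon)$-\textit{expander} if every set $S$ of at most $s$ left nodes has a neighborhood of size $|\N(S)|\ge(1-\epsilon)d|S|$. Its adjacency matrix has one column for each left node.
\end{definition}

\begin{proposition}[see {\cite[Prop.~II.2]{RJHMWC}}]\label{exist}
For $1\le s\le n/2$ and $0<\epsilon<1$, there is an $(s,\epsilon)$-expander with $d\le C\epsilon^{-1}\log(n/s)$ and with at most $C\epsilon^{-2}s\log(n/s)$ right nodes.
\end{proposition}

The usual analysis of expanders measures residuals in $\ell_1$. We need small values of $\epsilon$, and then the $\ell_1$ norm collects noise from too many rows. We replace it by a weaker norm.

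\begin{definition}[Test norm]
For a matrix $B$ and positive integers $s$ and $b$, the \textit{test norm} of $(B,s,b)$ is
\[
T(\rho)=\min_g\big\{\|\rho-g\|_1+\|B^\top g\|_{(s)}+bs\|g\|_\infty\big\}.
\]
\end{definition}

\begin{lemma}\label{test}
(i) Let $\|h\|_\infty\le1$, and suppose that $\|h-Bv\|_1\le bs$ for some $s$-sparse $v$ with $\|v\|_\infty\le1$. Then $\ip{h}{\rho}\le T(\rho)$ for all $\rho$.

(ii) Let $\rho^{s}$ be $\rho$ with its $bs$ entries of largest magnitude set to zero, ties being broken by index. Then
\[
bs\|\rho^{s}\|_\infty\le\|\rho\|_{(bs)},\qquad T(\rho)\le2\|\rho\|_{(bs)}+\|B^\top\rho^{s}\|_{(s)}.
\]
\end{lemma}
\begin{IEEEproof}
For (i), write $\ip h\rho=\ip{h}{\rho-g}+\ip{v}{B^\top g}+\ip{h-Bv}{g}$ and bound each term. In (ii), the first inequality is immediate, and the second follows on taking $g=\rho^s$.
\end{IEEEproof}

The next theorem shows that the basic inequality of expander decoding \cite{BGIKS} survives this change of norm.

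\begin{theorem}\label{layer}
Let $A$ be the adjacency matrix of a $(2s,\epsilon)$-expander of degree $d$, and let $T$ be the test norm of $(A,s,\lceil\epsilon d\rceil)$. Then, for all $z\in\R^n$,
\[
\|z\|_{(s)}\le3\epsilon\|z\|_1+T(Az)/d .
\]
\end{theorem}
\begin{IEEEproof}
Relabel so that $|z_1|\ge|z_2|\ge\cdots$, and let $S=\{1,\dots,s\}$. Let $v$ be supported on $S$, with $v_i=\pm1$ and $v_iz_i=|z_i|$ there. For $j\in\N(S)$ put $h_j=v_i$, where $i$ is the first neighbor of $j$. Put $h_j=0$ otherwise. Then $\|h-Av\|_1\le ds-|\N(S)|\le\epsilon ds$, so $\ip{h}{Az}\le T(Az)$ by Lemma~\ref{test}(i).

Let $c_i$ be the number of neighbors of $i$ that are adjacent to an earlier element of $S$. For $t\le s$, expansion gives $\sum_{i\le t}c_i\le\epsilon dt$. If $I$ is disjoint from $S$ and $|I|\le s$, then
\[
\sum_{i\in S\cup I}c_i\le d|S\cup I|-|\N(S\cup I)|\le2\epsilon ds.
\]
For $t>s$, at most $t/s$ such sets $I$ cover $\{s+1,\dots,t\}$. Hence $\sum_{i\le t}c_i\le2\epsilon dt$ for all $t$.

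Now $z_i(A^\top h)_i$ is at least $(d-2c_i)|z_i|$ for $i\le s$, and at least $-c_i|z_i|$ for $i>s$. By (\ref{abel}),
\[
\ip h{Az}\ge d\|z\|_{(s)}-\sum_{i\le s}c_i|z_i|-\sum_{i\le n}c_i|z_i|\ge d\|z\|_{(s)}-3\epsilon d\|z\|_1 .
\]
\end{IEEEproof}

We now use one expander for each $s\in\D$. As $s$ decreases, $\epsilon$ must decrease fast enough to control the $\ell_p$ norm, but slowly enough that the numbers of rows are summable. Both are possible when $p<2$.

\begin{definition}[Expander stack]\label{stack}
Fix $p\in[1,2)$ and let $\gamma=\frac12\big(\frac1p-\frac12\big)$. For $s\in\D$ set
\[
\epsilon_s=\frac1{16}\Big(\frac sk\Big)^{1/2-\gamma},\quad \ell_s=\log\frac{2en}{s},\quad \kappa_s=\frac{s\ell_s}{\epsilon_s^2},\quad \kappa=\sum_{s\in\D}\kappa_s,\quad w_s=\frac{\kappa_s}{\kappa}.
\]
Let $A_s$ be the adjacency matrix of any $(2s,\epsilon_s)$-expander with the parameters of Proposition~\ref{exist}, and let $d_s$ be its degree. The \textit{$p$-stack} $\Phi$ is the vertical concatenation of the matrices $w_sA_s/d_s$. For a vector $\rho$ with corresponding blocks $\rho_s$, let
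\begin{equation}\label{Rp}
R(\rho)=\sum_{s\in\D}\Big(\frac ks\Big)^{1-1/p}\frac{T_s(\rho_s)}{w_s},
\end{equation}
where $T_s$ is the test norm of $(A_s,s,\lceil\epsilon_sd_s\rceil)$.
\end{definition}

Every column of $\Phi$ sums to one. The number of rows is at most $C\kappa$, and
\begin{equation}\label{sums}
\kappa=256k\sum_{s\in\D}\Big(\frac sk\Big)^{2\gamma}\ell_s\le C_pk\log\frac nk,\qquad
\sum_{s\in\D}\Big(\frac ks\Big)^{1-1/p}\epsilon_s=\frac1{16}\sum_{s\in\D}\Big(\frac sk\Big)^{\gamma}\le C_p .
\end{equation}

\begin{corollary}\label{nsp}
For a $p$-stack there is $D\le C_p$ such that, for all $z\in\R^n$,
\begin{equation}\label{cond}
\|z\|_{(k)}\le\tfrac3{16}\|z\|_1+R(\Phi z),\qquad k^{1-1/p}\|z\|_p\le D\|z\|_1+R(\Phi z).
\end{equation}
\end{corollary}
\begin{IEEEproof}
The first inequality follows from Theorem~\ref{layer} with $s=k$. The entries of $z$ of ranks $s,\dots,2s-1$ have magnitude at most $\|z\|_{(s)}/s$, and those of rank at least $2k$ have magnitude at most $\|z\|_1/k$. Therefore
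\[
\|z\|_p\le k^{1/p-1}\|z\|_1+\sum_{s\in\D}s^{1/p-1}\|z\|_{(s)} .
\]
Apply Theorem~\ref{layer} to each term of the sum and use (\ref{sums}).
\end{IEEEproof}

\section{Decoding in the Presence of Poisson Noise}
\label{sec:poisson}

Let $\Phi$ be nonnegative with unit column sums. We observe independent counts $y_j\sim\mathrm{Poisson}((\Phi\xs)_j)$ and write $\xi=y-\Phi\xs$. Given a seminorm $R$, the decoder is
\begin{equation}\label{dec}
\xh\in\argmin_{x\in\R^n_+}\Big\{|\ip{\one}{y-\Phi x}|+R(y-\Phi x)\Big\}.
\end{equation}
The first term equals $|\,\|y\|_1-\|x\|_1|$, so a minimizer exists. The decoder does not need to know $L$ or $\sigma_k(\xs)$. Since $\|f\|_{(s)}=\min_{\tau\ge0}\{s\tau+\sum_i(|f_i|-\tau)_+\}$, the choice (\ref{Rp}) makes (\ref{dec}) a linear program of polynomial size.

\begin{lemma}\label{reduce}
Suppose that (\ref{cond}) holds for some $p\ge1$ and $D\ge1$. Put $\eta=|\ip\one\xi|+R(\xi)$. Then $\|\xh-\xs\|_1\le4\sigma_k(\xs)+7\eta$, and for $1\le q\le p$,
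\[
k^{1-1/q}\|\xh-\xs\|_q\le D\big(4\sigma_k(\xs)+9\eta\big).
\]
\end{lemma}
\begin{IEEEproof}
Let $z=\xh-\xs$. Minimality and the triangle inequality give $|\ip\one z|+R(\Phi z)\le2\eta$. Since $\xh$ is nonnegative, the negative part $z^-$ is at most $\xs$ in every coordinate. Thus $\|z^-\|_1\le\|z\|_{(k)}+\sigma_k(\xs)$, and
\[
\|z\|_1=\ip\one z+2\|z^-\|_1\le\tfrac38\|z\|_1+2\sigma_k(\xs)+4\eta .
\]
This proves the $\ell_1$ bound. The second inequality in (\ref{cond}) gives the case $q=p$, and H\"older's inequality gives the values of $q$ in between.
\end{IEEEproof}

We will bound $\Ex\,\eta$ by symmetrization. If $y'$ is an independent copy of $y$ and $G$ is convex, Jensen's inequality gives
\begin{equation}\label{sym}
\Ex\, G(\xi)\le\Ex\, G(y-y').
\end{equation}
The coordinates of $y-y'$ are independent and symmetric, with variances $2(\Phi\xs)_j$. Given their magnitudes, their signs are independent and uniform.

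\section{Performance of Stacked Expanders on Almost Sparse Signals}
\label{sec:result}

We first show that the test norm of the noise does not depend on the number of rows.

\begin{lemma}\label{noise}
Let $A$ and $T$ be as in Theorem~\ref{layer}, and let $b=\lceil\epsilon d\rceil$. Let $\xi$ be a centered vector of independent Poisson counts whose means sum to $\mu$. Then
\[
\Ex\, T(\xi)\le\big(3\sqrt b+\sqrt{2\ell_s}\big)\sqrt{2s\mu}.
\]
\end{lemma}
\begin{IEEEproof}
By (\ref{sym}) we may replace $\xi$ by its symmetrization $\zeta$, for which $\Ex\|\zeta\|_2^2=2\mu$. Let $V$ be the set of vectors in $\{0,\pm1\}^n$ with exactly $s$ nonzero entries, so that $\log|V|\le s\ell_s$. By expansion, $\|Av-\mathrm{sgn}(Av)\|_1\le bs$ for $v\in V$. Lemma~\ref{test}(ii) then gives
\[
T(\zeta)\le2\|\zeta\|_{(bs)}+\max_{v\in V}\ip{Av}{\zeta^s}\le3\|\zeta\|_{(bs)}+\max_{v\in V}\ip{\mathrm{sgn}(Av)}{\zeta^s}.
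\]
The first term is at most $3\sqrt{bs}\,\|\zeta\|_2$. Given the magnitudes of $\zeta$, each inner product is a Rademacher sum with variance at most $\|\zeta\|_2^2$. The maximum therefore has conditional expectation at most $\sqrt{2s\ell_s}\,\|\zeta\|_2$. Finally, $\Ex\|\zeta\|_2\le\sqrt{2\mu}$.
\end{IEEEproof}

\begin{theorem}\label{main}
Let $1\le p<2$, and let $\Phi$ be any $p$-stack, so that $m\le C_pk\log(n/k)$. Let $\xh$ solve the linear program given by (\ref{Rp}) and (\ref{dec}). Then for every $\xs\in\R^n_+$, with $L=\|\xs\|_1$, and every $q\in[1,p]$,
\[
\Ex\|\xh-\xs\|_q\le\frac{C_p}{k^{1-1/q}}\Big(\sigma_k(\xs)+\sqrt{kL\log(n/k)}\Big).
\]
For $q=1$, the coefficient of $\sigma_k(\xs)$ may be taken to be $4$.
\end{theorem}
\begin{IEEEproof}
The means in layer $s$ sum to $w_sL$, and $\lceil\epsilon_sd_s\rceil\le C\ell_s$. By Lemma~\ref{noise},
\[
\frac{\Ex\, T_s(\xi_s)}{w_s}\le C\sqrt{\frac{Ls\ell_s}{w_s}}=C\epsilon_s\sqrt{L\kappa}.
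\]
Summing as in (\ref{Rp}) and using (\ref{sums}), we get $\Ex R(\xi)\le C_p\sqrt{kL\log(n/k)}$. Also $\Ex|\ip\one\xi|\le\sqrt L$. The theorem now follows from Corollary~\ref{nsp} and Lemma~\ref{reduce}.
\end{IEEEproof}

\begin{remark}
For $q=1$ the theorem recovers the rate that (\ref{old}) offers for sparse candidates. For $q>1$ it improves both terms by the factor $k^{1-1/q}$. The layer $s=k$ is a $(2k,1/16)$-expander that receives a fraction $w_k\ge1/C_p$ of the flux. Hence the MAP decoder of \cite{JWRC,RJHMWC}, with any penalty, can still be run on that layer. One cost of the stack is that its columns have up to $O(\sqrt k\log n)$ nonzero entries instead of $O(\log(n/k))$.
\end{remark}

\begin{remark}\label{onephoton}
If $L\ge k\log(n/k)$, which is a constant number of photons per detector, the $\ell_p$ error is at most $C_pk^{1/p-1}L$ for every signal. For $p>1$ this is the order of the worst-case error from $O(k\log(n/k))$ \textit{noiseless} measurements; see (\ref{gelfand}) below.
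\end{remark}

\section{Performance in the Euclidean Norm}
\label{sec:two}

At $p=2$ the sums in (\ref{sums}) lose powers of $\log k$. To avoid this, we let each layer serve a long range of ranks, and we bound the interference in all layers jointly. Each layer is a signed hashing matrix of the kind used in \cite{CCF,KN}.

Put $\ell=\lceil4\log n\rceil$, $b=27\ell$ and $K=8^5k$. Let $\omega_1=5$ and $\omega_{a+1}=\lfloor4\omega_a/3\rfloor$, and set
\[
U_a=4^{\omega_a},\qquad s_a=K/U_a^{3/2},\qquad r_a=K/U_a,\qquad d_a=U_a\ell .
\]
Then $s_1=k$, each $s_a$ is an integer power of two, and
\begin{equation}\label{scales}
K/U_a^2\le s_{a+1}\le4K/U_a^2 .
\end{equation}
Let $J$ be the last index with $s_J\ge1$. Since $\omega_{a+1}-2\ge\frac43(\omega_a-2)$, we have $J=O(\log\log4k)$. The integer intervals $I_a=(s_{a+1},s_a]$, $a\le J$, partition $\{1,\dots,k\}$. Write $\D_a=\D\cap I_a$.

For $a\le J$, let $B_a$ be a random matrix with $n$ columns and with $d_a$ blocks of $r_a$ rows. In each block, each column has one nonzero entry, equal to a uniform sign and placed in a uniform row. All these choices are independent. The sensing matrix $\Phi$ is the vertical concatenation of the matrices $B_a^+/(Jd_a)$ and $B_a^-/(Jd_a)$, where $B_a^\pm$ are the positive and negative parts. It has unit column sums and $2JK\ell$ rows.

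For $\rho\in\R^m$, let $\bar\rho_a$ be the difference of the two parts of $\rho$ that belong to layer $a$. Thus $\overline{(\Phi z)}_a=B_az/(Jd_a)$. For $s\in\D_a$, let $T_s$ now denote the test norm of $(B_a,s,b)$, and put
\begin{equation}\label{R2}
R(\rho)=9J\sqrt k\,\Big(\sum_{a\le J}\sum_{s\in\D_a}\frac{T_s(\bar\rho_a)^2}{s}\Big)^{1/2}.
\end{equation}
With this choice, (\ref{dec}) is a second-order cone program of polynomial size.

The analysis processes the columns in an order $\pi=(i_1,\dots,i_n)$. A row of $B_a$ is \textit{closed at time $t$} if it meets two of the columns $i_1,\dots,i_{t-1}$, or if it meets a column $i_{t'}$ with $t'<t$ and $t'\le s_{a+1}$. Otherwise it is \textit{open}. Let $O_{a,t}$ be the set of rows that meet $i_t$ and are open at time $t$, and let $c_{a,t}=d_a-|O_{a,t}|$. A closed row stays closed, and each row belongs to at most two of the sets $O_{a,t}$.

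Let $\beta_{a,t}$ be column $i_t$ of $B_a$. Let $\tilde\beta_{a,t}$ be its restriction to $O_{a,t}$ if $t\in I_a$, and let $\tilde\beta_{a,t}=0$ otherwise. Define the convex body
\[
\mathcal U=\{u\in\R^k:\ \|u\|_2\le1,\ |u_t|\le t^{-1/2}\text{ for all }t\}.
\]
For $u\in\mathcal U$, extended by zeros, set
\[
h_{a,t}=\frac1{d_a}\sum_{t'<t}u_{t'}\tilde\beta_{a,t'},\qquad
F_t=\sum_{a\le J}\ip{h_{a,t}}{\beta_{a,t}+\tilde\beta_{a,t}}.
\]
The quantity $F_t$ will be the coefficient with which column $i_t$ interferes with the earlier columns.

\begin{lemma}\label{random}
With probability at least $1-2/n^2$, the following hold for all orders $\pi$ and all $u\in\mathcal U$:
\begin{align}
\sum_{t'\le t}c_{a,t'}&\le bt &&(a\le J,\ t\le2s_a),\label{P1}\\
\sum_{t'\le t}|F_{t'}|&\le16t/\sqrt K &&(t\le n).\label{P2}
\end{align}
\end{lemma}
\begin{IEEEproof}
Fix $t$ and $i_1,\dots,i_t$, and reveal these columns in order. If $Y_j$ are indicators with conditional probabilities $p_j$ given the past, then $\exp\sum_j(Y_j-2p_j)$ is a supermartingale. Hence
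\begin{equation}\label{mart}
\Pr\Big[\sum_jY_j>2\sum_jp_j+t\ell\Big]\le e^{-t\ell}.
\end{equation}

To prove (\ref{P1}), fix $a$ with $t\le 2s_a$, so that $t/r_a\le2U_a^{-1/2}$. Let $X$ count the entries of the $t$ columns that fall in a row met by an earlier column. Each of the $td_a$ entries does so with conditional probability at most $t/r_a$. By (\ref{mart}), $X\le2t^2d_a/r_a+t\ell$ except with probability $e^{-t\ell}$.

At most $d_as_{a+1}+X$ rows are closed at any time up to $t$. On the event above, for each of the $t$ columns, the conditional probabilities that its entries fall in closed rows therefore sum to at most
\[
\frac{d_as_{a+1}}{r_a}+\frac{2t^2d_a}{r_a^2}+\frac{t\ell}{r_a}\le4\ell+8\ell+\ell=13\ell,
\]
where we used (\ref{scales}). A second use of (\ref{mart}) shows that (\ref{P1}) fails with probability at most $2e^{-t\ell}$.

To prove (\ref{P2}), fix $u$ as well. Given the earlier columns, $F_{t'}$ is a sum of independent symmetric terms, one for each block of each layer. By (\ref{scales}), a term from layer $a$ has magnitude at most
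\[
2\|h_{a,t'}\|_\infty\le\frac{4}{d_a\sqrt{s_{a+1}}}\le\frac4{\ell\sqrt K}.
\]
The variances of the terms sum to at most
\[
\sum_a\frac{4\|h_{a,t'}\|_2^2}{r_a}\le\sum_a\frac{8}{d_ar_a}\sum_{j\in I_a}u_j^2\le\frac8{K\ell}.
\]
Take $\theta=\ell\sqrt K/4$. Since $\cosh x\le1+x^2$ for $|x|\le1$, the conditional expectation of $e^{\theta|F_{t'}|}$ is at most $2e^{\ell/2}\le e^\ell$. Thus $\sum_{t'\le t}|F_{t'}|\le2t\ell/\theta=8t/\sqrt K$ except with probability $e^{-t\ell}$.

This sum is a seminorm in the first $\min(t,k)$ coordinates of $u$. The projection of $\mathcal U$ on those coordinates has a $\frac12$-net, in its own norm, with at most $5^t$ points. The supremum of a seminorm over the body is at most twice its maximum over the net.

There are at most $n^t$ choices of $i_1,\dots,i_t$, and $J\le n/4$. The total failure probability is therefore at most $\sum_{t\ge1}(2J+5^t)n^{-3t}\le2/n^2$.
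\end{IEEEproof}

\begin{lemma}\label{nsp2}
If (\ref{P1}) and (\ref{P2}) hold, then (\ref{cond}) holds with $p=2$, $D=2$ and $R$ as in (\ref{R2}).
\end{lemma}
\begin{IEEEproof}
Let $z\ne0$, let $\pi$ sort $z$ by decreasing magnitude, and write $z_t$ for $z_{i_t}$. Put $\lambda=(\sum_{t\le k}z_t^2)^{1/2}$ and $u_t=z_t/\lambda$ for $t\le k$, so that $u\in\mathcal U$. We bound
\[
W=\sum_a\frac1{d_a}\Big\langle\sum_{t\in I_a}u_t\tilde\beta_{a,t},\,B_az\Big\rangle
\]
from both sides.

Let $t'<t$ with $t\in I_a$. If a row of $O_{a,t}$ meets $i_{t'}$, then $t'>s_{a+1}$, and the row was open at time $t'$. Hence $\ip{\tilde\beta_{a,t}}{\beta_{a,t'}}=\ip{\tilde\beta_{a,t}}{\tilde\beta_{a,t'}}$. Also $u_tz_{t'}=u_{t'}z_t$. Expanding $W$ and grouping the cross terms by their later index gives
\[
W=\frac1\lambda\sum_a\sum_{t\in I_a}z_t^2\Big(1-\frac{c_{a,t}}{d_a}\Big)+\sum_{t\le n}z_tF_t .
\]
By (\ref{abel}), (\ref{P1}) and (\ref{P2}),
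\begin{equation}\label{Wlow}
W\ge\lambda\Big(1-\sum_a\frac{27}{U_a}\Big)-\frac{16\|z\|_1}{\sqrt K}\ge\frac\lambda2-\frac{16\|z\|_1}{\sqrt K}.
\end{equation}

For the upper bound, split $I_a$ into the intervals $(s/2,s]$, $s\in\D_a$. Let $\tau_s=\max_{s/2<t\le s}|z_t|$ and $\phi_s=\sum_{s/2<t\le s}z_t\tilde\beta_{a,t}$. Then $\|\phi_s\|_\infty\le2\tau_s$, and by (\ref{P1}),
\[
\Big\|\phi_s-\sum_{s/2<t\le s}z_t\beta_{a,t}\Big\|_1\le\tau_sbs .
\]
Lemma~\ref{test}(i) gives $\ip{\phi_s}{B_az}\le2\tau_sT_s(B_az)$. For $s\ge2$, each entry with rank in $(s/4,s/2]$ has magnitude at least $\tau_s$. Hence $\sum_{s\in\D}s\tau_s^2\le5\lambda^2$, and Cauchy--Schwarz gives
\[
W\le2\sqrt5\Big(\sum_a\sum_{s\in\D_a}\frac{T_s(B_az/d_a)^2}{s}\Big)^{1/2}\le\frac{R(\Phi z)}{2\sqrt k}.
\]
Since $32\sqrt{k/K}\le3/16$, comparison with (\ref{Wlow}) yields $\sqrt k\,\lambda\le\frac3{16}\|z\|_1+R(\Phi z)$. It remains to note that $\|z\|_{(k)}\le\sqrt k\,\lambda$ and $\sqrt k\,\|z\|_2\le\sqrt k\,\lambda+\|z\|_1$.
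\end{IEEEproof}

The next lemma bounds the noise at all the scales of a layer together, with no loss for the number of scales.

\begin{lemma}\label{noise2}
Suppose that (\ref{P1}) holds, and let $\zeta\in\R^{K\ell}$ have independent symmetric coordinates. Then, for each $a$,
\[
\Ex\sum_{s\in\D_a}T_s(\zeta)^2/s\le C\ell\,\Ex\|\zeta\|_2^2 .
\]
\end{lemma}
\begin{IEEEproof}
For any vector $f$, the averages $M_t=\|f\|_{(t)}/t$ are nonincreasing, and $\sum_tM_t^2\le4\|f\|_2^2$ by Hardy's inequality. Since $tM_t^2\le2\sum_{t/2<t'\le t}M_{t'}^2$, for every positive integer $j$ we have
\begin{equation}\label{hardy}
\sum_{s\in\D}\|f\|_{(js)}^2/s\le8j\|f\|_2^2 .
\end{equation}

Let $\N(i)$ be the support of column $i$ of $B_a$, and let $\zeta^s$ be as in Lemma~\ref{test}(ii). With the convention $0/0=0$, define
\[
Z=\max_{i\le n,\ s\in\D_a}\frac{|(B_a^\top\zeta^s)_i|}{\|\zeta^s_{\N(i)}\|_2}.
\]
Given the magnitudes of $\zeta$, this is the largest absolute value of at most $n^2$ Rademacher sums of variance at most one. The conditional expectation of $Z^2$ is therefore at most $C\ell$.

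Let $S_s$ index the $s$ entries of $B_a^\top\zeta^s$ of largest magnitude. Choose an order $\pi$ that begins by listing the sets $S_s$, $s\in\D_a$, by increasing $s$ and without repetition. Then $S_s$ lies within the first $2s$ positions. This order depends on $\zeta$, which is allowed because (\ref{P1}) holds for all orders.

Put $f_t=\|\zeta_{O_{a,t}}\|_2$. Then $\|f\|_2^2\le2\|\zeta\|_2^2$ and $\|\zeta^s_{\N(i_t)}\|_2\le f_t+\sqrt{c_{a,t}}\,\|\zeta^s\|_\infty$. We sum over $S_s$ and use Cauchy--Schwarz, (\ref{P1}) and Lemma~\ref{test}(ii):
\[
\|B_a^\top\zeta^s\|_{(s)}\le Z\big(\|f\|_{(s)}+s\sqrt{2b}\,\|\zeta^s\|_\infty\big)\le Z\big(\|f\|_{(s)}+\sqrt{2/b}\,\|\zeta\|_{(bs)}\big).
\]
Lemma~\ref{test}(ii) and (\ref{hardy}) now give $\sum_sT_s(\zeta)^2/s\le C(b+Z^2)\|\zeta\|_2^2$. Taking the expectation over the signs, and then over the magnitudes, completes the argument.
\end{IEEEproof}

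\begin{theorem}\label{main2}
The matrix $\Phi$ of this section has $m=O(Jk\log n)$ rows, where $J=O(\log\log4k)$. With probability at least $1-2/n^2$ it has the following property. For every $\xs\in\R^n_+$, with $L=\|\xs\|_1$, and every $q\in[1,2]$, the decoder given by (\ref{dec}) and (\ref{R2}) satisfies
\[
\Ex\|\xh-\xs\|_q\le\frac{1}{k^{1-1/q}}\Big(8\sigma_k(\xs)+CJ\sqrt{kL\log n}\Big).
\]
\end{theorem}
\begin{IEEEproof}
Fix $\Phi$ satisfying the conclusions of Lemma~\ref{random}. For each $a$, the vector $\zeta=\overline{(y-y')}_a$ has independent symmetric coordinates, and $\Ex\|\zeta\|_2^2=2L/J$. By (\ref{sym}), Jensen's inequality and Lemma~\ref{noise2}, we have $\Ex R(\xi)\le CJ\sqrt{kL\ell}$. Also $\Ex|\ip\one\xi|\le\sqrt L$. Now apply Lemmas~\ref{nsp2} and~\ref{reduce}.
\end{IEEEproof}

\section{Lower Bounds}
\label{sec:lower}

We first show that (\ref{new}) cannot be obtained under the hypothesis of \cite{JWRC,RJHMWC} by changing only the decoder. The next statement should be compared with Remark~\ref{onephoton}.

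\begin{proposition}
If $n/k$ exceeds an absolute constant, there is a $(2k,1/16)$-expander with degree $O(\log(n/k))$ and $O(k\log(n/k))$ rows that has the following property. For every $L$ and every estimator, some signal of intensity $L$ has $\Ex\|\xh-\xs\|_\infty\ge L/66$.
\end{proposition}
\begin{IEEEproof}
Take a $(2k,1/32)$-expander from Proposition~\ref{exist} with $n-2$ left nodes, degree $d$ and $m_0$ rows. For large $n/k$ there are $32$ disjoint sets of $m_0+1$ columns. Each supports a nonzero kernel vector, whose entries sum to zero. After scaling, we may write it as $u'_g-u_g$, where $u_g$ and $u'_g$ are probability vectors with disjoint supports and $1\le g\le32$.

Replace each row by $31$ copies, and add $64$ disjoint sets $V_g,V'_g$ of $d$ new rows each. Join the support of $u_g$ to $V_g$, the support of $u_g'$ to $V'_g$, and all other old left nodes to $V_1$. Add a left node $i$ joined to $\bigcup_gV_g$ and a left node $i'$ joined to $\bigcup_gV'_g$. All left degrees are now $32d$. A nonempty set of $t\le2k$ old nodes and $t'$ new nodes has at least $\frac{31}{32}\cdot31dt+32dt'>30d(t+t')$ neighbors, so the graph is a $(2k,1/16)$-expander.

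Let $\delta_i$ denote a coordinate vector. The signals $\frac L{33}(\delta_i+\sum_gu'_g)$ and $\frac L{33}(\delta_{i'}+\sum_gu_g)$ have intensity $L$ and the same image. They differ by $L/33$ in coordinate $i$, and the claim follows from the triangle inequality.
\end{IEEEproof}

For general matrices we use a standard entropy argument, together with the Gelfand width bound of Garnaev and Gluskin \cite{GG}, \cite[Ch.~10]{FR}. The latter states that, for $1<p\le2$ and $m<n$, the kernel of any $m\times n$ matrix contains some $z\neq0$ with
\begin{equation}\label{gelfand}
\|z\|_p\ge C_p^{-1}\min\{1,\log(en/m)/m\}^{1-1/p}\,\|z\|_1 .
\end{equation}

\begin{theorem}\label{lower}
Let $1\le p<\infty$ and $D,\nu>0$. Suppose that a nonnegative flux-preserving $m\times n$ matrix and an estimator satisfy
\[
\Ex\|\xh-x\|_p\le k^{1/p-1}\big(D\sigma_k(x)+\nu\sqrt{\|x\|_1}\big)\qquad\text{for all }x\in\R^n_+ .
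\]
\begin{enumerate}
\item[(i)] We have $\nu\ge k\log\lfloor n/k\rfloor/(48\sqrt m)$.
\item[(ii)] If $1<p\le2$ and $k\ge k_0(p,D)$, then $m\ge c(p,D)\,k\log(n/k)$ with $c(p,D)>0$.
\item[(iii)] If $p>2$ and $m\le n/2$, then $m\ge k^{2-2/p}/(4D^2)$.
\end{enumerate}
\end{theorem}
\begin{IEEEproof}
(i) Let $L=64\nu^2$, and take $k$ disjoint groups of $N=\lfloor n/k\rfloor\ge4$ coordinates. Let $x$ place mass $L/k$ on one uniform coordinate of each group, independently. Guess that coordinate by the largest entry of $\xh$ in the group, and let $W$ be the number of wrong guesses. Each wrong guess forces an error of at least $L/(2k)$ in some coordinate of its group. Hence
\[
\|\xh-x\|_p\ge\frac{L}{2k}W^{1/p}\ge\frac L{2k}k^{1/p-1}W,
\]
and so $\Ex W\le k/4$. With $H_2$ the binary entropy, Fano's inequality in each group gives
\[
I(x;y)\ge k\big(\tfrac34\log N-H_2(\tfrac14)\big)\ge\tfrac k3\log N.
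\]
A nonnegative integer variable with mean $\mu$ has entropy at most $\log(1+\mu)+\mu\log(1+1/\mu)\le2\sqrt\mu$. Therefore $I(x;y)\le2\sqrt{mL}=16\nu\sqrt m$, which proves (i).

(ii) If $\Phi z=0$, the signals $tz^+$ and $tz^-$ produce data with the same law. Letting $t\to\infty$ in the hypothesis gives
\begin{equation}\label{ker}
\|z\|_p\le Dk^{1/p-1}\|z\|_1 .
\end{equation}
We may assume $m<n$. For large $k$, (\ref{gelfand}) and (\ref{ker}) give $m\ge c'k\log(en/m)$ with $c'=c'(p,D)>0$. Since $\log(m/k)\le m/k$, this implies $(1+c')m\ge c'k\log(en/k)$.

(iii) Let $P$ be the orthogonal projection onto the kernel of some $2m$ columns. Its trace is at least $m$, so $P_{ii}\ge1/2$ for some $i$. The vector $z=P\delta_i$ satisfies $z_i=\|z\|_2^2\ge1/2$ and $\|z\|_1\le\sqrt{2m}\,\|z\|_2$. Thus $\|z\|_p\ge\|z\|_1/(2\sqrt m)$, and (\ref{ker}) gives the claim.
\end{IEEEproof}

For $1<p<2$, part (ii) shows that Theorem~\ref{main} uses the optimal order of measurements. Part (i) shows that, with this many measurements, the coefficient $\sqrt{k\log(n/k)}$ of $\sqrt L$ is also of optimal order. This concerns bounds that hold at all intensities; we do not claim that the logarithm is needed at each fixed $L$. For $p=2$ and $k\le n^{1-c}$ with $c>0$ fixed, Theorem~\ref{main2} is optimal in the same sense up to powers of $\log\log k$.

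\section{Conclusions}

We have strengthened the $\ell_1$ guarantee of expander-based Poisson sensing to an $\ell_p/\ell_1$ guarantee over the whole range $1\le p\le2$, with a fixed flux-preserving matrix and a convex decoder. For $p<2$ this costs only constant factors in measurements and in photons, and for $p>2$ it requires polynomially more measurements. We have not determined whether the factors $\log\log k$ at $p=2$ are necessary.

\end{document}
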